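# Learning by Rote: The Memory Needed to Read Facts from a Perigraphic Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary process is perigraphic if a computable extractor can read a power-law number of algorithmically random facts from its texts. We ask how many facts remain accessible when a text of length $n$ is read once with about $n^\mu$ bits of memory. We call the Hilberg exponent of this number, as a function of $\mu$, the memory profile. We prove that $f:[0,1]\to[0,1]$ is the memory profile of a stationary process over a finite alphabet if and only if $f$ is nondecreasing, $f(\mu)\le\mu$, and $f(\mu)/\mu$ is nonincreasing. Given $\beta=f(1)>0$, Oracle processes have the largest profile, $\min\{\mu,\beta\}$. The smallest profile, $\mu\beta$, is what one gets by storing a fragment of the text verbatim. We realize every nonzero profile by an ergodic unifilar process with finite excess entropy, whose algorithmic mutual information and unifilar order estimator have exponent $\beta$. For these processes, no computable one-pass predictor with memory $n^\mu$ has a better redundancy exponent than a universal code restarted every $n^\mu$ symbols.

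**Keywords:** perigraphic processes; Hilberg exponents; knowledge extractors; unifilar processes; memory-bounded learning

## 1. Introduction

How much of a text must be remembered in order to learn the facts that it describes? We pose this question for perigraphic processes and answer it, on the scale of power-law exponents, for readers that see the text once. Section 1.1 gives the background and Section 1.2 lists the results.

### 1.1. Historical and Conceptual Research Context

Dębowski [1,2] models factual knowledge as an algorithmically random sequence, whose initial bits are recovered from a text by a computable knowledge extractor. In [1], he proved that finite-state processes cannot convey such knowledge at a power-law rate. He also constructed Oracle processes, for which the numbers of facts and of estimated hidden states grow with the same exponent.

The extractor in this theory has the entire text at its disposal. For Oracle processes this is immaterial, since each fact is announced separately and can be noted down at once. Accordingly, Section 7.6 of [1] envisages a learner that maintains a database of facts and discards the noise. Later work [3] bounds the entropy of a trained model but not the memory used during training. As far as we know, it has not been asked whether the noise can always be discarded.

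Learning theory gives grounds for doubt. Confirming a conjecture from [4], Raz [5] showed that learning an $m$-bit parity requires either $\Omega(m^2)$ bits of memory or exponentially many examples. The extensions by Raz [6], Garg, Raz, and Tal [7], and Beame, Oveis Gharan, and Yang [8] are the closest predecessors of our lower bound; see also [9]. Memorization of irrelevant data was studied in [10], and worst-case one-pass compression in [11]. For automata, there are statistical query lower bounds [12] and space bounds for generation in the limit [13].

These works do not settle our question, for two reasons. First, we want a source with about as many states as facts, and parity forces only memory quadratic in the number of states. Second, one stationary source must resist all extractors at all text lengths, whichever random sequence they try to read.

### 1.2. Aims and Organization of the Article

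Our main aim is to determine all possible trade-offs between the exponent of memory and the exponent of facts. Section 2 defines the trade-off and derives three constraints on it. Section 3 constructs small automata that are hard to learn with little memory. In Section 4, we assemble them into stationary processes and show that there are no further constraints. We also determine how well these processes can be predicted with limited memory. Sections 5 and 6 discuss the results, and Appendix A contains the proofs.

## 2. Readers and Memory Profiles

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process over a finite alphabet $\mathbb X$, with entropy rate $h$. Logarithms are binary. We use the notation of [1], starting with the **Hilberg exponent**
$$\operatorname*{hilb}_{n\to\infty}s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.$$
A binary sequence $z$ is **algorithmically random** if its prefix Kolmogorov complexity satisfies $K(z_1^u)\ge u-O(1)$. Almost every sequence is such [14]. A **knowledge extractor** is a computable function $g:\mathbb N\times\mathbb X^*\to\{0,1,2\}$. We put
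$$U^{g,z}_{m,n}:=\min\{k\ge1:g(k,X_m^n)\ne z_k\},$$
$$\beta^+_{g,z}:=\operatorname{hilb}\mathbf E\,U^{g,z}_{1,n},\qquad \gamma_{g,z}:=\operatorname{hilb}\min\{U^{g,z}_{-n+1,0},U^{g,z}_{1,n}\}.$$
Let $\beta^+$ be the supremum of $\beta^+_{g,z}$ over all $g$ and all algorithmically random $z$. The process is **perigraphic** if $\beta^+>0$.

Let $\gamma_K$ and $\beta_K$ be the Hilberg exponents of the algorithmic mutual information between $X_{-n+1}^0$ and $X_1^n$ and of its expectation. Let $\hat{\mathbb P}(x_1^n|k)$ be the maximum likelihood over $k$-state unifilar machines and their initial states. The Ryabko mixture $\mathbb P$ of the normalized maximum likelihoods is a computable positive distribution on each $\mathbb X^n$. With $w_n:=1/(n(n+1))$, the **unifilar order estimator** is
$$\mathbb M(x_1^n):=\min\{k:\hat{\mathbb P}(x_1^n|k)\ge w_n\mathbb P(x_1^n)\}\le n.$$
Put $\beta_{\mathbb P}:=\operatorname{hilb}\mathbf E[-\log\mathbb P(X_1^n)-hn]$ and $\beta_{\mathbb M}:=\operatorname{hilb}\mathbf E\,\mathbb M(X_1^n)$. By Equations (25), (41), (42), (49), and (53) of [1],
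$$\beta^+\le\beta_K\le\beta_{\mathbb P}\le\beta_{\mathbb M},\qquad \gamma_{g,z}\le\gamma_K\le\beta_K\ \text{ almost surely}.\tag{1}$$

We now introduce memory. By a **predictor**, we mean a computable family $Q=(Q_n)$ of positive probability distributions on $\mathbb X^n$.

**Definition 1** (memory load). *An $s$-bit reader of texts of length $n$ has at most $2^s$ states, a fixed initial state $v_0$, and updates $v_t=\tau_t(v_{t-1},x_t)$. The memory load $S_g(n)$ of an extractor is the least $s$ such that, for some $s$-bit reader, $g(k,x_1^n)$ is a function of $(k,v_n)$. The memory load $S_Q(n)$ of a predictor is the least $s$ such that, for some $s$-bit reader, $Q_n(\cdot|x_1^{t-1})$ is a function of $(t,v_{t-1})$.*

Thus the reader knows $n$ and its position, and it computes for free. It pays only for what it carries from one symbol to the next.

**Definition 2** (profiles). *For $\mu\in[0,1]$, the memory profile and the redundancy profile are*
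$$\beta^+(\mu):=\sup\{\beta^+_{g,z}:\operatorname{hilb}S_g(n)\le\mu,\ z\text{ algorithmically random}\},$$
$$\rho(\mu):=\inf\{\operatorname{hilb}\mathbf E[-\log Q_n(X_1^n)-hn]:\operatorname{hilb}S_Q(n)\le\mu\}.$$

Since a reader can store the whole text, $\beta^+(1)=\beta^+$. Call a function $f:[0,1]\to[0,1]$ **admissible** if it is nondecreasing, $f(\mu)\le\mu$, and $f(\mu)/\mu$ is nonincreasing on $(0,1]$. Such a function is $1$-Lipschitz but need not be concave.

**Theorem 1.** *For a stationary process over a finite alphabet, the memory profile is admissible. In particular,*
$$\mu\beta^+\le\beta^+(\mu)\le\min\{\mu,\beta^+\}.\tag{2}$$
*Moreover, $\rho(\mu)\le1-\mu(1-\beta_{\mathbb P})$.*

The lower bound in (2) and the bound on $\rho$ both come from **rote learning**, in which the reader stores $n^\mu$ consecutive symbols and works with these alone.

Oracle processes attain the upper bound in (2). Indeed, the proof of Theorem 9 in [1] shows that their standard extractor reads $n^{\beta^+-o(1)}$ facts almost surely. Restricted to indices $k\le n^\mu$, this extractor needs only two flags per index and the last $O(\log n)$ symbols.

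## 3. Automata That Are Hard to Learn

To obtain other profiles, we need long statements whose truth a small automaton can check, but which a reader ignorant of that automaton cannot usefully summarize.

Let $F$ be the field with 256 elements, with trace $\operatorname{Tr}:F\to\mathbb F_2$. For $m\ge1$, put $M:=(64\lceil\sqrt m\rceil)^2$, so that $2^{12}m\le M\le2^{14}m$. We fix two objects, both computable from $m$.

- A $D$-regular multigraph on $\{1,\dots,M\}$ whose random walk matrix $G$ satisfies $\|G-G_0\|\le1/12$, where $G_0$ averages over all vertices and $D$ is an absolute constant. A fixed power of the lazy Margulis–Gabber–Galil graph will do [15] (Section 8). We write $i\cdot u$ for the $u$-th neighbor of $i$.
- Linear forms $\lambda_1,\dots,\lambda_M$ on $F^m$ such that, for each $v\ne0$ and $c\in F$, we have $\lambda_i(v)=c$ for at most $M/64$ indices $i$. Random forms work, because each of at most $2^{16m}$ pairs $(v,c)$ fails with probability at most $(e/4)^{M/64}\le2^{-32m}$.

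The **letters** are the elements of $\mathbb A:=\{1,\dots,D\}\times F$. For a **secret** $\theta\in F^m$, the automaton $\mathcal A_\theta$ has states $(i,y,y')\in\{1,\dots,M\}\times F^2$ and starts at $(1,0,0)$. On reading a letter $(u,c)$, it moves by
$$(i,y,y')\mapsto(i\cdot u,\ \lambda_i(\theta)y+y'+c,\ y).\tag{3}$$
Its **verdict** on a word $w$ is $\chi_\theta(w):=(-1)^{\operatorname{Tr}y}$, evaluated in the final state. The automaton has at most $2^{30}m$ states, however long the word.

**Theorem 2.** *Let $\ell\ge12+6\log M$ and $p:=2\lfloor\ell/80\rfloor$. Let $w$ be a uniformly random word of length $L\ge\ell$. For every set $\Gamma\subset F^m$ with $1\le|\Gamma|\le p$,*
$$\Big|\mathbf E\prod_{\theta\in\Gamma}\chi_\theta(w)\Big|\le4^{-p}.$$

The number of nearly independent verdicts is therefore proportional to the length of the word, and it may far exceed the number of states. The proof adapts the valuation argument used for relative property (T) [16,17]. Replacing independent indices by an expander walk is a device from [18].

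The next theorem turns near independence into a memory bound. It is a variant of the results of [6–8], whose ideas of truncation and high moments we borrow. We give a short direct proof in the form that we need.

**Theorem 3.** *Let $\theta$ be uniform on a set of size $N$. Let $A_1,\dots,A_T$ be discrete, IID, and independent of $\theta$. Given these variables, let $B_1,\dots,B_T\in\{-1,1\}$ be independent with means $\xi(A_i,\theta)$. Suppose that $p\ge2$ is even, $1\le T\le2^p$, and*
$$\Big|\mathbf E\prod_{l=1}^t\xi(A_1,\theta_l)\Big|\le4^{-p}\tag{4}$$
*whenever $t\le p$ and some value occurs an odd number of times among $\theta_1,\dots,\theta_t$. Let $V_0$ be fixed, and let each $V_i=\tau_i(V_{i-1},A_i,B_i)$ take at most $2^s$ values. For $\delta\in(0,1)$, put*
$$a:=6s/p+6\log(pT/\delta)+20.$$
*Then $P(\theta\in\Lambda(V_T))\le2\delta$ for any sets $\Lambda(v)$ of size at most $2^{-a}N$.*

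Roughly, one bit of the secret costs $p$ bits of memory. This has a consequence of independent interest.

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $k$ be large, $c^{-1}\log k\le L\le2^{ck}$, and $m=\lfloor2^{-30}k\rfloor$. A learner sees, once each, at most $2^{c\min\{k,L\}}$ independent uniform words of length $L$, labeled by $\mathcal A_\theta$ for a uniform secret $\theta$. If it keeps at most $ckL$ bits after each example, then its final hypothesis has accuracy above $3/4$ with probability at most $2^{-c\min\{k,L\}}$.*

By counting hypotheses, $O(k\log k)$ stored examples suffice to learn any $k$-state automaton to this accuracy. The bound $\Omega(kL)$ is thus within a factor $O(\log k)$ of the cost of storing them. It can be exponential in $k$, whereas parity [5] gives $\Omega(k^2)$.

## 4. Verdict Processes

Fix an admissible $f$ with $\beta:=f(1)>0$. A **type** is a pair of rationals $(\mu,b)$ with $0<\mu\le1$ and $0<b\le f(\mu)$. Enumerate the types, and give the $r$-th type to the **levels** $j\ge1$ that are odd multiples of $2^{r-1}$. The levels of each type then form an arithmetic progression. If level $j$ has type $(\mu_j,b_j)$, put
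$$m_j:=2^{\lfloor b_jj\rfloor},\qquad d_j:=2^{\lfloor(\mu_j-b_j)j\rfloor},\qquad \pi_j\propto m_j2^{-j-\lceil\sqrt j\rceil},\qquad\sum_j\pi_j=1.\tag{5}$$
An **oracle** is a sequence $\omega=(\theta_j)_{j\ge1}$ of secrets $\theta_j\in F^{m_j}$. A uniform oracle has independent uniform secrets.

**Definition 3** (verdict process). *The alphabet $\mathbb X$ consists of marked letters, unmarked letters, and the verdicts $\pm1$. A sentence is generated by drawing a level $j$ from $\pi$ and emitting three parts:*

- *a header of $j$ letters, of which only the last is marked;*
- *a body $w$, whose letters are marked independently with probability $1/d_j$, and which ends with its $j^2$-th marked letter;*
- *the verdict $\chi_{\theta_j}(w)$, for which marks are ignored.*

*Apart from their marks, all letters are independent and uniform on $\mathbb A$. The verdict process $P_\omega$ is the stationary concatenation of independent sentences.*

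The mean length of a sentence of level $j$ is $\bar\ell_j=j+j^2d_j+1$. Since $m_jd_j\le2^j$,
$$\pi_j\bar\ell_j=O(j^22^{-\sqrt j}).\tag{6}$$
Hence the mean sentence length $\bar\ell$ is finite and the stationary version exists. We number the sentences so that sentence $0$ contains position $1$. Its level has distribution $\pi_j\bar\ell_j/\bar\ell$, and sentences $1,2,\dots$ are IID and independent of it. The **skeleton**, meaning everything except the values of the verdicts, has a law that does not depend on $\omega$.

Up to subexponential factors, level $j$ carries $2^{b_jj}$ facts, and learning them takes $2^j$ symbols of text and $2^{\mu_jj}$ bits of memory. The next theorem supplies the memory bound.

**Theorem 5.** *There are absolute constants $C$ and $j_0$ such that the following holds, also when $\pi$ is conditioned on finitely many levels. Let the oracle be uniform, $n\ge2$, $0\le i\le n$, and $j\ge\max\{j_0,20\sqrt{\log n}\}$. Given an $s$-bit reader of $X_1^n$, let $W_i$ be its position and state after sentence $i$, or at position $n$ if this comes first. If a set $\Lambda\subset F^{m_j}$ is determined by $W_i$ and $(\theta_l)_{l\ne j}$, and*
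$$\log|\Lambda|\le8m_j-C(s/d_j+j+\log n),$$
*then $P(\theta_j\in\Lambda)\le5n^{-7}$.*

We can now state the main result.

**Theorem 6.** *Let $f$ be admissible with $\beta=f(1)>0$. For almost every oracle, the verdict process is ergodic, is unifilar with countably many states, and has finite excess entropy. It satisfies*
$$\beta^+(\mu)=f(\mu)\quad\text{for all }\mu\in[0,1],\tag{7}$$
$$\beta^+=\gamma_K=\beta_K=\beta_{\mathbb P}=\beta_{\mathbb M}=\beta\quad\text{almost surely}.\tag{8}$$

By (1), fair coin tosses have the zero profile. Together with Theorem 1, this shows that **the memory profiles of stationary processes over finite alphabets are exactly the admissible functions**. Rote learning is also optimal for predicting verdict processes.

**Theorem 7.** *Under the assumptions of Theorem 6, for almost every oracle and all $\mu\in[0,1]$,*
$$\rho(\mu)=1-\mu(1-\beta).$$

## 5. Discussion

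### 5.1. Can a Learner Always Discard the Noise?

It cannot. Take $f(\mu)=\mu/2$. A text of length $n$ then conveys about $n^{1/2}$ facts, and its estimated number of hidden states is also about $n^{1/2}$. Yet a reader with just enough memory to hold these facts acquires only about $n^{1/4}$ of them. Reaching the full exponent requires memory exponent $1$, although almost all of the text consists of uniformly random letters.

### 5.2. Do the Known Exponents Reveal How Hard a Source Is to Learn?

They reveal only the bounds (2). For $\beta\in(0,1)$, the five exponents in (8) are the same for an Oracle process and for every verdict process with $f(1)=\beta$. Even the unifilar order estimator cannot separate the easiest profile from the hardest one at the level of its exponent. Moreover, Theorem 7 holds for $f(\mu)=\min\{\mu,\beta\}$ as well. An abundance of cheap facts therefore does not make prediction cheap.

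### 5.3. What Remains Open?

We treat a single pass over the text, and we do not know the profiles when rereading is allowed. Our results on processes concern exponents only, and our extractors use exhaustive search. We make no claim about the profile of natural language.

## 6. Conclusions

A one-pass reader cannot extract more random facts than it can store, and it can always fall back on a verbatim fragment of the text. These two observations, with monotonicity, give all the constraints on the memory profile of a stationary source. For some perigraphic processes with as few estimated states as facts, learning by rote has the best possible exponent at every memory budget.

## Appendix A. Proofs

**Proof of Theorem 1.** Monotonicity is clear. The set $\{(g(k,x))_{k\le u}:x\in\mathbb X^n\}$ is computable from $(n,u)$ and has at most $2^{S_g(n)}$ elements. If it contains $z_1^u$, then
$$u-O(1)\le K(z_1^u)\le S_g(n)+O(\log n+\log u).$$
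Hence, for every text,
$$U^{g,z}_{1,n}\le2S_g(n)+O(\log n),\tag{A1}$$
which gives $\beta^+(\mu)\le\mu$.

For rational $\lambda\in(0,1)$, put $g'(k,x_1^n):=g(k,x_1^{\lfloor n^\lambda\rfloor})$. Then $S_{g'}(n)\le S_g(\lfloor n^\lambda\rfloor)$. Since $n\mapsto\lfloor n^\lambda\rfloor$ is onto $\mathbb N$, we have $\beta^+_{g',z}=\lambda\beta^+_{g,z}$. Thus $\beta^+(\lambda\mu)\ge\lambda\beta^+(\mu)$, and monotonicity extends this to real $\lambda$.

For rational $\mu>0$, cut the text into blocks of length $\lfloor n^\mu\rfloor$ and at most one shorter block. Let $Q_n$ be the product of the Ryabko mixtures of the blocks. Its memory load is $O(n^\mu)$, and its redundancy is at most $n^{1-\mu+\mu\beta_{\mathbb P}+o(1)}$ by stationarity. Irrational $\mu$ follows by approximation from below, and $\mu=0$ by using the uniform distribution. □

**Proof of Theorem 2.** Run the automata $\mathcal A_\theta$, $\theta\in\Gamma$, on the same word. They share the coordinate $i$, so their joint state is $(i,y,y')$ with $y,y'\in F^\Gamma$. We regard $\lambda_i$ as an element of $F^\Gamma$, multiply pointwise, and write $\langle\phi\rangle:=\sum_{\theta\in\Gamma}\phi(\theta)$. The Markov operator of one step is $AG$, where $G$ acts on the first coordinate and
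$$(A\zeta)(i,y,y'):=\frac1{|F|}\sum_{c\in F}\zeta(i,\lambda_iy+y'+c,y).$$

Under the uniform measure, the characters $\mathbf e_{\phi,\psi}(y,y'):=(-1)^{\operatorname{Tr}\langle\phi y+\psi y'\rangle}$ are orthonormal. We restrict all operators to the invariant subspace spanned by the functions $\zeta(i)\mathbf e_{\phi,\psi}$ with $(\phi,\psi)\ne(0,0)$. At a fixed $i$, the operator $A$ acts as $RS_i\Pi$, where
$$\Pi\mathbf e_{\phi,\psi}=\mathbf 1\{\langle\phi\rangle=0\}\mathbf e_{\phi,\psi},\qquad S_i\mathbf e_{\phi,\psi}=\mathbf e_{\phi,\psi+\lambda_i\phi},\qquad R\mathbf e_{\phi,\psi}=\mathbf e_{\psi,\phi}.$$
In characteristic two, each $S_i$ is an involution. Thus $S:=M^{-1}\sum_iS_i$ is a self-adjoint contraction, and it commutes with $\Pi$. Put $\bar A:=RS\Pi$.

Let $\nu(\phi)$ be the least degree of a monomial $q$ in the coordinates of $\theta$ such that $\langle\phi q\rangle\ne0$. It is finite for $\phi\ne0$, since polynomials interpolate all functions on $\Gamma$. Put $\nu(0):=\infty$. Then $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ and $\Pi_2$ project onto the nonzero pairs in
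$$\mathcal D_1:=\{1\le\nu(\phi)\le\nu(\psi)\},\qquad\mathcal D_2:=\{\nu(\psi)<\nu(\phi)\}.$$
Clearly $\Pi_2R\Pi_2=0$.

Take a nonzero pair $(\phi,\psi)\in\mathcal D_1$, so that $\phi\ne0$. There is a monomial $q$ of degree $\nu(\phi)-1$ for which $v:=\sum_{\theta\in\Gamma}\phi(\theta)q(\theta)\,\theta\in F^m$ is nonzero. As $\langle\psi q\rangle=0$, we have
$$\langle(\psi+\lambda_i\phi+\lambda_{i'}\phi)q\rangle=\lambda_i(v)+\lambda_{i'}(v).$$
Hence $S_iS_{i'}$ takes the pair out of $\mathcal D_1$ unless $\lambda_i(v)=\lambda_{i'}(v)$. This equality holds for a fraction at most $1/64$ of the pairs $(i,i')$. The symmetric nonnegative matrix $\Pi_1S^2\Pi_1$ therefore has row sums at most $1/64$, so $\|S\Pi_1\|=\|\Pi_1S\|\le1/8$. Consequently,
$$\|\bar A^2\|=\|S\Pi R\Pi S\|\le\|S\Pi_1R\Pi S\|+\|S\Pi_2R\Pi_1S\|\le1/4.$$

Since $(AG_0)^3=A\bar A^2G_0$, replacing the three factors $G$ one at a time gives $\|(AG)^3\|\le1/4+3/12=1/2$. The expectation to be bounded is $(AG)^L\mathbf e_{1,0}$ evaluated at one of the $M2^{16|\Gamma|}$ joint states. Its modulus is thus at most $\sqrt M\,2^{8p-\lfloor L/3\rfloor}$. Finally,
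$$\lfloor L/3\rfloor\ge\ell/4+(\ell/12-1)\ge10p+\tfrac12\log M.\qquad\square$$

**Proof of Theorem 3.** Put $\kappa:=2^{2s/p+6}T/\delta$. Then $4pT^3\kappa^3/\delta\le2^a$. If $N<4pT^3\kappa^3/\delta$, all sets $\Lambda(v)$ are empty, so assume otherwise.

Stop the computation at the first step at which a certain likelihood ratio exceeds $\kappa$. To define it, let $\mathbf E_0$ refer to the model in which the $B_i$ are independent fair signs, independent of the $A_i$. Let $q_i$ be the law of $V_i$ in that model; other states have probability zero in both models. Put $r_0:=1$ and
$$\tilde r_i(v,\theta):=\mathbf E_0\big[r_{i-1}(V_{i-1},\theta)(1+B_i\xi(A_i,\theta))\,\big|\,V_i=v\big],\qquad r_i:=\tilde r_i\mathbf 1\{\tilde r_i\le\kappa\}.$$
Then $0\le\tilde r_i\le2\kappa$. We stop at the first $i$ with $\tilde r_i(V_i,\theta)>\kappa$. By induction, $q_i(v)\tilde r_i(v,\theta)$ is the true probability, given $\theta$, that $V_i=v$ and we have not stopped before step $i$.

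Fix a set $\Gamma$ of at least $pT^2\kappa^2$ secrets. Let $Y_i$, $\tilde Y_i$, and $\Delta_i$ be the averages over $\theta\in\Gamma$ of $r_i(V_i,\theta)$, $\tilde r_i(V_i,\theta)$, and $r_{i-1}(V_{i-1},\theta)\xi(A_i,\theta)$, respectively. Then
$$0\le Y_i\le\tilde Y_i=\mathbf E_0[Y_{i-1}+B_i\Delta_i\,|\,V_i].$$
For even $t$ with $2\le t\le p$, at most $(t|\Gamma|)^{t/2}$ tuples in $\Gamma^t$ have all multiplicities even. Applying (4) to the other tuples gives
$$\mathbf E_0[\Delta_i^t\,|\,V_{i-1}]\le4^{-p}Y_{i-1}^t+(\kappa^2p/|\Gamma|)^{t/2}\le4^{-p}Y_{i-1}^t+T^{-t}.$$
Odd powers of $B_i$ average to zero, so the binomial formula yields
$$\mathbf E_0[(Y_{i-1}+B_i\Delta_i)^p\,|\,V_{i-1}]\le(1+2^{-p})(Y_{i-1}+1/T)^p.$$
By the Jensen and Minkowski inequalities, $\|\tilde Y_i\|_p\le(1+2^{-p})^{1/p}(\|Y_{i-1}\|_p+1/T)$. Since $Y_0=1$ and $T\le2^p$, we obtain $\|\tilde Y_i\|_p\le2e^{1/p}\le4$ for all $i\le T$.

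Now fix $i$ and $v$, and consider $\Gamma_{i,v}:=\{\theta:\tilde r_i(v,\theta)>\kappa\}$. Either $|\Gamma_{i,v}|<pT^2\kappa^2$, or the preceding bound with $\Gamma=\Gamma_{i,v}$ gives $q_i(v)\le(4/\kappa)^p$. Hence the probability of ever stopping is at most
$$2\kappa T\Big(\frac{pT^2\kappa^2}N+2^s(4/\kappa)^p\Big)\le\frac\delta2+\frac\delta2.$$
For the second term we used $(p-1)\log\kappa\ge s+2p+\log(4T/\delta)$. Finally, the probability that we never stop and $\theta\in\Lambda(V_T)$ is at most
$$\sum_vq_T(v)\,\kappa\,|\Lambda(v)|/N\le\kappa2^{-a}\le\delta.\qquad\square$$

**Proof of Theorem 4.** We use the following observation, here and later.

(L) *Among $\pm1$-valued functions with pairwise correlations at most $1/8$, at most seven have correlation above $1/2$ with any given $\pm1$-valued function.*

Indeed, a sum of eight of them has $L^2$ norm at most $\sqrt{15}<4$.

For small $c$, Theorem 2 with $\ell=L$ gives (4) for $\xi(w,\theta)=\chi_\theta(w)$, with $p\ge L/80$ and $T\le2^p$. Let $\Lambda(v)$ consist of the secrets on which the hypothesis output in state $v$ has accuracy above $3/4$. By (L), $|\Lambda(v)|\le7$. Apply Theorem 3 with $2\delta=2^{-c\min\{k,L\}}$. Then $a\le498ck+26\le8m-3$ for small $c$ and large $k$, as required. □

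**Proof of Theorem 5.** Put $\ell:=j^2d_j/8$ and $p:=2\lfloor\ell/80\rfloor$. Call a sentence of level $j$ *short* if its body has fewer than $\ell$ letters. Given the level, this has probability at most
$$\binom{\lfloor\ell\rfloor}{j^2}d_j^{-j^2}\le(e/8)^{j^2}\le2^{-j^2}.$$
Choose $j_0$ so that, for $j\ge j_0$, Theorem 2 applies with $m=m_j$, and also $p\ge j^2d_j/400$ and $2^{-j^2}+4^{-p}\le1/8$. Then $2^p\ge n$. Conditioning on the marks, we also see that the body $w$ of a sentence of level $j\ge j_0$ satisfies
$$|\mathbf E\,\chi_\theta(w)\chi_{\theta'}(w)|\le1/8\quad\text{for }\theta\ne\theta'.\tag{A2}$$

Condition on $(\theta_l)_{l\ne j}$ and on the skeleton of sentence $0$, including its location. The verdict of sentence $0$ may depend on $\theta_j$. We therefore run the argument twice, with that verdict fixed to $+1$ and to $-1$, and add the two bounds.

Let $A_t$ be the skeleton of sentence $t\ge1$. Put $\xi(A_t,\theta):=\chi_\theta(w)$ if this sentence has level $j$, has body $w$, and is not short. Put $\xi(A_t,\theta):=0$ otherwise. Theorem 2, applied conditionally on the marks, gives (4).

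Feed the reader the sentences $A_t$, using $B_t$ as the verdict at level $j$ and the true verdicts at other levels. Freeze it after sentence $i$ or at position $n$, whichever comes first. This is a computation as in Theorem 3, with $T=n$ and at most $(n+1)2^s$ states. For the correct verdict of sentence $0$, it ends in $W_i$ unless one of the sentences $1,\dots,n$ is short. That exception has probability at most $n2^{-j^2}\le n^{-399}$.

With $\delta=n^{-7}$, Theorem 3 has $a=O(s/d_j+j+\log n)$. The total probability is at most $4\delta+n^{-399}\le5n^{-7}$. □

**Proof of Theorem 6.** *Step 1: hidden states.* Within a header, the hidden state is the number of letters emitted so far. After a header, it consists of the level $j$, the number of marks in the body so far, and the state of $\mathcal A_{\theta_j}$. This presentation is unifilar. On its reachable states it is irreducible and positive recurrent, so the process is ergodic.

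A sentence of level $j$ can visit only $O(j^2m_j)$ states. By (6), the initial hidden state $Y_1$ has finite entropy. This entropy bounds the excess entropy by data processing.

Next we show $\beta_{\mathbb M}\le\beta$. Call a level *high* if $j>\log n$. Let $j_1,\dots,j_H$ be the levels of the high sentences that meet $X_1^n$. Build a finite unifilar machine as follows. Keep the states of the levels that are not high, and the header states that are needed. For each level $j_l$, keep only the mark counter and emit the verdict by a fair coin. Direct unused transitions arbitrarily. From the appropriate initial state, this machine gives the text probability at least $2^{-H}P_\omega(X_1^n|Y_1)$.

Now prepend $\min\{2H,n\}$ states that emit the initial symbols of the text deterministically and then enter the machine at the appropriate state. If $2H\ge n$, the text gets probability one. Otherwise, at least $H$ of these symbols are letters, each of which previously had probability at most $1/2$. In both cases, $\hat{\mathbb P}(X_1^n|K_n)\ge P_\omega(X_1^n|Y_1)$, where the number of states is
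$$K_n=O\Big(\sum_{j\le\log n}j^2m_j+\sum_{l\le H}j_l^2\Big).$$
Since $b_j\le\beta$, relations (5) and (6) give
$$\mathbf E\,K_n=O\Big(n^\beta\log^3n+1+n\sum_{j>\log n}j^2\pi_j\Big)=O(n^\beta\log^3n).$$
If $\mathbb M(X_1^n)>K_n$, then $P_\omega(X_1^n|Y_1)<w_n\mathbb P(X_1^n)$, an event of probability at most $w_n$. As in the proof of Theorem 9 in [1], we conclude that $\mathbf E\,\mathbb M(X_1^n)\le\mathbf E\,K_n+nw_n$. Hence $\beta_{\mathbb M}\le\beta$.

*Step 2: reading facts.* Fix a type $(\mu,b)$, and let $\mathcal J$ be its set of levels $j\ge j_0$. Let $z$ concatenate the binary expansions of $\theta_j$, $j\in\mathcal J$. For almost every oracle, $z$ is algorithmically random for every type.

The extractor $g$ skips the text up to the first verdict and then parses sentences. For each $j\in\mathcal J$ with $j\le\log n$, it appends the bodies and verdicts of level $j$ to a separate buffer of $\lfloor n^\mu\rfloor$ symbols, until that buffer is full. If exactly one secret agrees with the complete sentences in the buffer, $g$ reports its bits at the positions of $\theta_j$ in $z$. In all other cases it reports $2$. This extractor is computable, and $S_g(n)=O(n^\mu\log n)$.

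Fix $\epsilon\in(0,1)$ and put $t_j:=m_j\lceil\log^2n\rceil$. With probability $1-o(1)$, the following hold simultaneously for all $j\in\mathcal J$ with $2^j\le n^{1-\epsilon}$.

- Sentences $0,\dots,\lfloor n^{1-\epsilon/2}\rfloor$ end before position $n$, by the law of large numbers.
- Level $j$ occurs at least $t_j$ times among them, not counting sentence $0$. Indeed, the count is binomial with mean at least $m_jn^{\epsilon/2-o(1)}$, and Chebyshev's inequality applies.
- The first $t_j$ sentences of level $j$ fit in their buffer. Their mean total length is $O(n^{\mu(1-\epsilon)}\log^4n)$, and Markov's inequality applies.
- These sentences determine $\theta_j$. By (A2), some wrong secret survives with probability at most $2^{8m_j}(3/4)^{t_j}$.

Since $\mathcal J$ is an arithmetic progression, $U^{g,z}_{1,n}=\Omega(n^{b(1-\epsilon)})$ on this event. By stationarity, the same holds for $U^{g,z}_{-n+1,0}$ with probability $1-o(1)$. Events whose probabilities tend to one occur infinitely often almost surely. Therefore $\beta^+_{g,z}\ge b$, and $\gamma_{g,z}\ge b$ almost surely.

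Varying the type and using the continuity of $f$, we get $\beta^+(\mu)\ge f(\mu)$ for all $\mu$. Together with Step 1 and (1), this also proves (8), and hence (7) for $\mu=1$.

*Step 3: no extractor does better.* Fix an extractor $g$ and $\mu\in(0,1)$ such that $s:=S_g(n)\le n^\mu$ for large $n$. For each $n$, fix an $s$-bit reader for $g$, with final state $V$.

Put $j^*:=\lceil(5\log n)^2\rceil$. Let $P'_\omega$ be the verdict process with $\pi$ conditioned on levels $j\le j^*$. On $X_1^n$, it agrees with $P_\omega$ conditioned on sentences $0,\dots,n$ having such levels. By (6), the two laws of $X_1^n$ are within $n^{-3}$ in total variation for large $n$. Let $P'$ be the joint law of a uniform oracle and a text drawn from $P'_\omega$.

For $j\le j^*$ and a number $a_j$, consider
$$\Lambda_j:=\{\theta:P'(\theta_j=\theta\,|\,V,\theta_1,\dots,\theta_{j-1})>2^{a_j-8m_j}\}.$$
This set has at most $2^{8m_j-a_j}$ elements. For a suitable constant $C'$ and large $n$, we claim that $P'(\theta_j\in\Lambda_j)\le5n^{-7}$ under each of three choices:

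1. $a_j=8m_j$;
2. $a_j=C'(s/d_j+\log^2n)$, provided $j\ge20\sqrt{\log n}$;
3. $a_j=C'(n\pi_j+\log n)$.

In the first case the set is empty. The second case is Theorem 5 with $i=n$. For the third, put $\bar H:=12n\pi_j+7\log n$. By the Chernoff bound, level $j$ occurs more than $\bar H$ times among sentences $1,\dots,n$ with probability at most $n^{-7}$. Otherwise, given the skeleton and the other secrets, $V$ has at most $2^{\bar H+1}$ possible values. The union of the corresponding sets $\Lambda_j$ contains $\theta_j$ with probability at most $2^{\bar H+1-a_j}\le n^{-7}$.

Take the least available $a_j$, and put $a_*:=\sum_{j\le j^*}a_j$. Write $2^j=n^x$ and $x_0:=\min\{1,\mu/\mu_j\}$. Up to polylogarithmic terms and constant factors, the three choices are at most
$$n^{xb_j},\qquad n^{\mu-x(\mu_j-b_j)},\qquad n^{1-x(1-b_j)}.$$
Use the first if $x\le x_0$, the second if $x>x_0$ and $x_0<1$, and the third if $x>x_0=1$. In each case, the exponent is at most
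$$b_jx_0\le f(\mu_j)\min\{1,\mu/\mu_j\}\le f(\mu),$$
where the last inequality is admissibility. For $j<20\sqrt{\log n}$, the first choice is $n^{o(1)}$. Therefore
$$a_*\le n^{f(\mu)+o(1)}.\tag{A3}$$

Let $\mathcal B_\omega:=\{v:P'_\omega(V=v)>2^{a_*}P'(V=v)\}$. By the chain rule and Bayes' formula, $V\in\mathcal B_\omega$ implies $\theta_j\in\Lambda_j$ for some $j\le j^*$. Hence the average of $P'_\omega(V\in\mathcal B_\omega)$ over $\omega$ is at most $5j^*n^{-7}\le n^{-6}$ for large $n$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\omega$,
$$P'_\omega(V\in\mathcal B_\omega)\le n^{-3}\quad\text{for all large }n.\tag{A4}$$

Fix such an $\omega$, and only now choose an arbitrary algorithmically random $z$. Put $u:=\lceil2a_*+\log^4n\rceil$. The law of $(g(k,X_1^n))_{k\le u}$ under $P'$ is computable from $n$, $u$, and $(m_j,d_j)_{j\le j^*}$. The last parameters are powers of two with exponents at most $j^*$. Thus the description takes $O(\log^3n+\log u)$ bits, even when $f$ is uncomputable. Shannon–Fano coding gives
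$$u-O(1)\le K(z_1^u)\le-\log P'(U^{g,z}_{1,n}>u)+O(\log^3n+\log u).$$
Consequently, $P'(U^{g,z}_{1,n}>u)\le2^{-a_*}n^{-3}$ for large $n$. This event is determined by $V$. Using (A4) and the total variation bound, we obtain
$$P_\omega(U^{g,z}_{1,n}>u)\le3n^{-3}.$$
By (A1), $U^{g,z}_{1,n}=O(n)$, so $\mathbf E\,U^{g,z}_{1,n}\le u+o(1)$. Now (A3) yields $\beta^+_{g,z}\le f(\mu)$.

The exceptional set of oracles does not depend on $z$, and there are countably many pairs $(g,\mu)$ with rational $\mu$. Letting $\mu$ decrease to $\operatorname{hilb}S_g(n)$ and using the continuity of $f$ proves (7) on $[0,1)$. □

**Proof of Theorem 7.** The upper bound follows from Theorem 1 and (8). For the lower bound, fix a predictor with $\operatorname{hilb}S_Q(n)\le\mu$, a type $(1,b)$, and a rational $\mu'>\mu$ with $\mu'(1-b)<1$. Let $j\to\infty$ through the levels of this type. Put $n:=\lceil2^{j/\mu'}\rceil$, $s:=S_Q(n)$, and $T:=\lfloor n/(2\bar\ell)\rfloor$. Then
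$$s/d_j+j+\log n=o(m_j),\qquad\bar\ell_j=o(n).\tag{A5}$$

Since $H(X_1^n)\ge hn$, the redundancy is at least the Kullback–Leibler divergence of $Q_n$ from $P_\omega$. Expand this divergence into nonnegative conditional terms. For sentences $i\ge1$, the preceding text determines both the position and the value of the verdict under $P_\omega$. Let the predictor guess the verdict that it considers more probable, breaking ties in favor of $+1$. Each wrong guess then costs at least one bit. The redundancy is therefore at least the expected number of wrong guesses in the sentences $i\ge1$ completed within $X_1^n$.

Given $W_{i-1}$, the guess for sentence $i$ is a fixed function of its skeleton; set it to $+1$ if the sentence runs past position $n$. Let $\Lambda(W_{i-1})$ consist of the secrets for which this function has accuracy above $3/4$ on sentences of level $j$. By (A2) and (L), this set has at most seven elements. By (A5) and Theorem 5, for large $j$, the quantity
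$$\frac1T\sum_{i=1}^TP_\omega\big(\theta_j\in\Lambda(W_{i-1})\big)$$
has average at most $5n^{-7}$ over $\omega$. These bounds are summable in $j$, so the quantity tends to zero for almost every oracle.

If $\theta_j\notin\Lambda(W_{i-1})$, then sentence $i$ has level $j$ and is guessed wrongly with conditional probability at least $\pi_j/4$. Moreover, given that it has level $j$, it ends by position $n$ with probability $1-o(1)$, uniformly in $i\le T$. This follows from the law of large numbers and (A5). Hence the redundancy is at least
$$T\pi_j\big(1/4-o(1)\big)=n^{1-\mu'(1-b)-o(1)}.$$
There are countably many choices of $Q$, $b$, and $\mu'$. Letting $\mu'\downarrow\mu$ and $b\uparrow\beta$ completes the proof. □

## References

1. Dębowski, Ł. A Refutation of Finite-State Language Models through Zipf's Law for Factual Knowledge. *Entropy* **2021**, *23*, 1148.
2. Dębowski, Ł. Is Natural Language a Perigraphic Process? The Theorem about Facts and Words Revisited. *Entropy* **2018**, *20*, 85.
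3. Dębowski, Ł. From Zipf's Law to Neural Scaling through Heaps' Law and Hilberg's Hypothesis. arXiv:2512.13491.
4. Steinhardt, J.; Valiant, G.; Wager, S. Memory, Communication, and Statistical Queries. In *Proceedings of COLT*, 2016.
5. Raz, R. Fast Learning Requires Good Memory: A Time-Space Lower Bound for Parity Learning. In *Proceedings of FOCS*, 2016.
6. Raz, R. A Time-Space Lower Bound for a Large Class of Learning Problems. In *Proceedings of FOCS*, 2017.
7. Garg, S.; Raz, R.; Tal, A. Extractor-Based Time-Space Lower Bounds for Learning. In *Proceedings of STOC*, 2018.
8. Beame, P.; Oveis Gharan, S.; Yang, X. Time-Space Tradeoffs for Learning Finite Functions from Random Evaluations, with Applications to Polynomials. In *Proceedings of COLT*, 2018.
9. Sample–Memory Tradeoffs for One-Pass Learning with Noisy Labels. arXiv:2612.50783.
10. Brown, G.; Bun, M.; Feldman, V.; Smith, A.; Talwar, K. When Is Memorization of Irrelevant Training Data Necessary for High-Accuracy Learning? In *Proceedings of STOC*, 2021.
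11. Gagie, T. On the Space Complexity of One-Pass Compression. arXiv:cs/0611099.
12. Giapitzakis, G.; Fountoulakis, K.; Nichani, E.; Lee, J.D. On the Statistical Query Complexity of Learning Semiautomata: A Random Walk Approach. arXiv:2510.04115.
13. Flammarion, N.; Pabbaraju, C.; Papazov, H.; Stouras, M.; Svensson, O. Space-Efficient Language Generation in the Limit. arXiv:2606.25777.
14. Li, M.; Vitányi, P.M.B. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed.; Springer: New York, NY, USA, 2008.
15. Hoory, S.; Linial, N.; Wigderson, A. Expander Graphs and Their Applications. *Bull. Am. Math. Soc.* **2006**, *43*, 439–561.
16. Shalom, Y. Bounded Generation and Kazhdan's Property (T). *Publ. Math. IHÉS* **1999**, *90*, 145–168.
17. Kassabov, M. Universal Lattices and Unbounded Rank Expanders. *Invent. Math.* **2007**, *170*, 297–326.
18. Rozenman, E.; Vadhan, S. Derandomized Squaring of Graphs. In *Proceedings of RANDOM*, 2005.
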